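\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}

\title{The finite horizon impulse control problem with costs of arbitrary sign: necessary and sufficient conditions for existence and uniqueness of bounded viscosity solutions}
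\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon impulse control with bounded continuous rewards, a compact set of impulses, and a continuous cost that is bounded below but may vanish or be negative. The diffusion has continuous coefficients of linear growth and is unique in law. We prove that the Hamilton--Jacobi--Bellman (HJB) equation has a bounded, possibly discontinuous, viscosity solution if and only if expected cumulative costs are uniformly bounded below. In that case, all bounded solutions agree with the value function at a given point if and only if no control from that point keeps its expected cost bounded while intervening infinitely often with positive probability. Unique solvability is also equivalent to the existence of two classical Lyapunov functions.
\end{abstract}

\section{Introduction}

In impulse control, a diffusion is displaced at a sequence of stopping times, and each displacement has a price. Such models are used for inventories, cash balances, exchange rates and harvesting; see \cite{BL,OS}. The price often depends on the state, and it is negative when the intervention is a sale or a harvest.

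The value function is usually identified by a verification theorem \cite{OS}, or as the unique viscosity solution of a quasi-variational inequality \cite{IK,TY}. We follow the second route. The equation is
\begin{equation}\label{HJB}
\begin{cases}
\min\{-\partial_tV-\cL V-f,\;V-\M V\}=0&\text{on }[0,T)\times\R^n,\\
\min\{V-g,\;V-\M V\}=0&\text{on }\{T\}\times\R^n,
\end{cases}
\end{equation}
where
\[
\cL V=\langle b,\nabla_xV\rangle+\tfrac12\operatorname{tr}[\sigma\sigma^*\nabla_x^2V],\qquad
\M V(t,x)=\sup_{\xi\in U}\big[V(t,\gamma(t,x,\xi))-c(t,x,\xi)\big].
\]
The basic case is $\gamma(t,x,\xi)=x+\xi$.

Our starting point is the theorem of El Asri and Mazid \cite{EM} that, in this basic case, the value function is continuous and is the only bounded solution. They assume that $b,\sigma$ are bounded and Lipschitz, that $f,g,c$ are uniformly continuous, that $c\ge k>0$, that $c$ is subadditive in $\xi$, and that impulses at time $T$ are unprofitable. A fixed cost is also assumed in \cite{Az}. Two other works allow more general costs. Seydel \cite[Theorem 2.2]{Se}, building on K.~Ishii \cite{IK}, assumes a smooth supersolution that grows at infinity and satisfies the inequalities with a uniform positive margin. Perninge \cite{Pe}, for a double obstacle equation, takes $c\ge0$ with a quantitative no-free-loop condition, and impulses that do not increase $|x|$ outside a ball. All these conditions are sufficient ones, and all these works use at least locally Lipschitz coefficients.

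Here we find the conditions that are necessary and sufficient. Let $f,g$ be bounded and continuous, $U$ compact, $\gamma$ continuous, and $c$ continuous and bounded below. Let $b,\sigma$ be continuous with linear growth, and let the diffusion be unique in law. Write $C_N$ for the total cost of the first $N$ interventions of a control. Let $\cZ$ be the set of initial points from which some control has $\sup_N\E[C_N]<\infty$ and yet intervenes infinitely often with positive probability. We prove the following.
\begin{itemize}
\item Equation \eqref{HJB} has a bounded solution if and only if $\E[C_N]$ is bounded below, uniformly in $N$, the control and the initial point. The value function $V$ is then the smallest solution (Theorem \ref{exist}).
\item In that case, $\cZ$ is exactly the set where uniqueness fails. Off $\cZ$, every bounded solution is continuous and equals $V$. At each point of $\cZ$, bounded solutions take arbitrarily large values (Theorem \ref{point}).
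\item There is exactly one bounded solution if and only if the inequalities $\varphi>\M\varphi$ and $\sup(\partial_t+\cL)\varphi<\infty$ have one classical solution that is bounded and one that tends to infinity. So the strict supersolution hypothesis becomes necessary once the uniform margin is dropped. Uniqueness in law is itself necessary for unique solvability for all $f,g$ (Theorem \ref{main}).
\end{itemize}
These results contain the theorem of \cite{EM} (Corollary \ref{fixed}) and give explicit tests. For instance, take $\gamma=x+\xi$, $U=[-1,1]$ and $c=(1+|x|)^{-p}$ with $p>0$. None of the conditions quoted above holds, since every function $\varphi$ has $\varphi-\M\varphi\le c$ and $c$ tends to zero. By Corollary \ref{integral}, the bounded solution is unique exactly when $p\le1$. Example \ref{ex} shows that no condition on the impulses and their cost alone can characterize uniqueness in general.

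As in \cite{EM}, solutions are bounded and are defined through their semicontinuous envelopes. We do not claim that the additional solutions are continuous. Nor do we treat the jumps, continuous controls and unbounded rewards of \cite{Se}, or the nonlinear drivers of \cite{Pe}.

To prove comparison, we extract from any subsolution a control with bounded expected cost, and evaluate supersolutions along that control. Conversely, we construct additional solutions by paying a bonus for infinitely many interventions. Several tools come from earlier work: penalization and iterated optimal stopping \cite{BL}, convex duality \cite{FV}, compactness of randomized stopping times \cite{BC}, Perron's method \cite{IH}, and Richberg's smoothing \cite{Ri}. The idea of deriving a Lyapunov function from a uniqueness property is used for local equations by Mari and Valtorta \cite{MV} and Mari and Pessoa \cite{MP}. For linear equations, Costantini and Kurtz \cite{CK} showed that comparison implies uniqueness in law.

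Section 2 fixes the assumptions and the notion of solution. Section 3 introduces the control problem and proves two dynamic programming inequalities. Section 4 deals with existence, and Section 5 with uniqueness and the explicit tests.

\section{Assumptions and formulation of the problem}

Fix $T>0$. Put $Q=[0,T]\times\R^n$ and $Q_j=[0,T]\times\{|x|\le j\}$, and write $z=(t,x)$. Neighbourhoods, boundaries, local extrema and the upper and lower semicontinuous (u.s.c., l.s.c.) envelopes $w^*,w_*$ are taken relative to $Q$. A \emph{ball} is a set $B=\{z\in Q:|z-z_0|\le r\}$, and $\partial B$ is its part where $|z-z_0|=r$. The supremum norm is $\|\cdot\|$, and $\A=\partial_t+\cL$. The following assumptions hold throughout.

\medskip
\noindent\textbf{[H1]} $b:Q\to\R^n$ and $\sigma:Q\to\R^{n\times d}$ are continuous, and $|b|+|\sigma|\le C(1+|x|)$.

\noindent\textbf{[H2]} $f\in C_b(Q)$ and $g\in C_b(\R^n)$.

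\noindent\textbf{[H3]} $U$ is a nonempty compact metric space. The maps $\gamma:Q\times U\to\R^n$ and $c:Q\times U\to\R$ are continuous, and $c$ is bounded below.

\medskip
\noindent The next assumption is mentioned whenever it is used.

\medskip
\noindent\textbf{[W]} From every initial point in $Q$, the equation $dX_s=b(s,X_s)ds+\sigma(s,X_s)dW_s$ has a unique solution in law.

\begin{remark}
The lower bound on $c$ excludes no solvable problem, because a bounded $v$ with $v\ge\M v$ forces $c\ge-2\|v\|$. Under [H1], condition [W] holds if $b,\sigma$ are locally Lipschitz in $x$, and also if $\sigma\sigma^*$ is everywhere positive definite \cite[Chapter 10]{SV}.
\end{remark}

Put $\Gamma(z,\xi)=(t,\gamma(z,\xi))$ and
\[
\cH w(t,x)=\M w(t,x)\quad(t<T),\qquad \cH w(T,x)=\max\{g(x),\M w(T,x)\}.
\]
The operators $\M$ and $\cH$ are monotone and preserve upper semicontinuity. The operator $\M$ also preserves lower semicontinuity. By [H1] we can fix $\beta>0$ such that
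\[
\Lambda(t,x)=e^{\beta(T-t)}(1+|x|^2)\quad\text{satisfies}\quad\A\Lambda<0\ \text{ on }Q.
\]

Let $u$ be u.s.c.\ and $t<T$. We write ``$-\A u\le f$ at $z$'' if $-\A\varphi(z)\le f(z)$ for every $C^{1,2}$ function $\varphi$ such that $u-\varphi$ has a local maximum at $z$. For l.s.c.\ $v$, the inequality $-\A v\ge f$ is defined with local minima. If no point is specified, the inequality is meant on $[0,T)\times\R^n$.

\begin{definition}\label{def}
Given $h:Q\to\R$, an \emph{$h$-subsolution} is a bounded u.s.c.\ function $u$ such that, whenever $u(z)>h(z)$, we have $t<T$ and $-\A u\le f$ at $z$. For equation \eqref{HJB}:
\begin{itemize}
\item a \emph{subsolution} is a function $u$ that is an $\cH u$-subsolution;
\item a \emph{supersolution} is a bounded l.s.c.\ function $v$ with $v\ge\cH v$ and $-\A v\ge f$;
\item a \emph{solution} is a bounded $w:Q\to\R$ such that $w^*$ is a subsolution and $w_*$ a supersolution.
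\end{itemize}
\end{definition}

These are the usual viscosity inequalities for \eqref{HJB}. We use freely the stability of the linear inequalities under locally uniform limits, relaxed limits and infima of supersolutions \cite[Sections 4 and 6]{CIL}.

\section{The impulse control problem}

\subsection{Setting of the problem}

\subsubsection{Probabilistic setup}

We use the martingale formulation, on probability spaces with right-continuous filtrations. A \emph{stage} $(\rho,\rho',X)$ consists of stopping times $\rho\le\rho'$ with values in $[0,T]\cup\{\infty\}$ and, on $\{\rho\le T\}$, a continuous adapted process $X$ on $[\rho,\rho'\wedge T]$. We require that
\begin{equation}\label{mart}
\ind_{\{\rho\le s\}}\Big(\varphi(s\wedge\rho',X_{s\wedge\rho'})-\varphi(\rho,X_\rho)-\int_\rho^{s\wedge\rho'}\A\varphi(r,X_r)\,dr\Big),\qquad 0\le s\le T,
\end{equation}
be a martingale for every $\varphi\in C_c^\infty(Q)$. For a stage we write
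\[
Z=(\rho,X_\rho),\qquad Y=(\rho'\wedge T,X_{\rho'\wedge T}),\qquad I(F)=\int_\rho^{\rho'\wedge T}F(r,X_r)\,dr.
\]
Statements about $Z$ and $Y$ are meant on $\{\rho\le T\}$, and $I(F)=0$ off this event. If $\varphi\in C^{1,2}(Q)$ is bounded below and $-\A\varphi\ge F$ with $F\in C_b(Q)$, localization and Fatou's lemma give
\begin{equation}\label{ito}
\varphi(Z)\ge\E[I(F)+\varphi(Y)\mid\cF_\rho].
\end{equation}

Let $\cP(z)$ be the set of laws on $\Omega_0=C([0,T];\R^n)$ under which $X_s=x$ for $s\le t$ and $(t,T,X)$ is a stage. These are the laws of the weak solutions from $z$. Under [W], $\cP(z)$ has a single element $P_z$, with expectation $\E_z$. We use three known results.

\medskip
\noindent\textbf{(F1)} \emph{Martingale problems} \cite[Chapters 6 and 10]{SV}, \cite[Chapters 4 and 5]{EK}. Under [H1], $\cP(z)$ is nonempty and its elements satisfy $\E|X_s-X_r|^4\le C(1+|x|^4)|s-r|^2$. The set $\{(z,P):z\in Q_j,\ P\in\cP(z)\}$ is compact. Given the past up to a stopping time $\theta\in[t,T]$, the law of $X_{\cdot\vee\theta}$ belongs almost surely to $\cP(\theta,X_\theta)$. If, for every $z$, all elements of $\cP(z)$ have the same one-dimensional time marginals, then [W] holds.

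\noindent\textbf{(F2)} \emph{Superposition} \cite[Theorem 1.1]{BRS}. Assume [H1]. Let $(\mu_s)_{t\le s\le T}$ be a weakly continuous family of probability measures on $\R^n$ such that
\begin{equation}\label{FP}
\int\zeta\,d\mu_s=\zeta(x)+\int_t^s\!\!\int\cL\zeta(r,\cdot)\,d\mu_r\,dr\qquad(t\le s\le T,\ \zeta\in C_c^\infty(\R^n)).
\end{equation}
Then the $\mu_s$ are the time marginals of an element of $\cP(z)$.

\noindent\textbf{(F3)} \emph{Selection} \cite[Theorem 18.18]{Ke}. A Borel subset of a product of two Polish spaces whose sections over the first factor are nonempty and compact contains the graph of a Borel map.

\subsubsection{Impulse control definitions}

\begin{definition}
A \emph{control} $\alpha$ from $z=(t,x)$ consists of stages $(\tau_m,\tau_{m+1},X^m)$, $m\ge0$, on one filtered space, and of $U$-valued $\cF_{\tau_m}$-measurable variables $\xi_m$, $m\ge1$. Writing $Z_m,Y_m,I_m$ for the objects attached to stage $m$, we require
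\[
\tau_0=t,\qquad Z_0=z,\qquad Z_m=\Gamma(Y_{m-1},\xi_m)\ \text{ on }\{\tau_m\le T\}.
\]
The control is \emph{finite} if $\PP(\tau_m\le T\text{ for all }m)=0$.
\end{definition}

Simultaneous interventions and interventions at time $T$ are allowed. On the event that some $\tau_m$ is infinite, $X_T$ denotes the terminal position of the last stage. For bounded Borel $w$, set
\begin{align*}
C_N&=\sum_{m=1}^Nc(Y_{m-1},\xi_m)\ind_{\{\tau_m\le T\}},\\
J_N(\alpha;w)&=\E\Big[\sum_{m<N}I_m(f)-C_N+w(Z_N)\ind_{\{\tau_N\le T\}}+g(X_T)\ind_{\{\tau_N=\infty\}}\Big]\in[-\infty,\infty).
\end{align*}
In particular $J_0(\alpha;w)=w(z)$. A control is \emph{admissible} if it is finite and the sum of the negative parts of its costs is integrable. Its gain is then
\begin{equation}\label{gain}
J(\alpha)=\E\Big[\sum_{m\ge0}I_m(f)-C_\infty+g(X_T)\Big]=\lim_{N\to\infty}J_N(\alpha;w)
\end{equation}
for every bounded Borel $w$. The \emph{value function} $V(z)$ is the supremum of $J(\alpha)$ over the admissible controls from $z$.

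The following condition and set do not depend on $f$ or $g$.

\medskip
\noindent\textbf{[B]} There is $K<\infty$ such that $\E[C_N]\ge-K$ for all $N$ and all controls from all points of $Q$.
\[
\cZ=\Big\{z\in Q:\ \text{some control from $z$ is not finite and has }\sup_N\E[C_N]<\infty\Big\}.
\]

\subsection{The uncontrolled diffusion and optimal stopping}

Since $b$ and $\sigma$ are only continuous, we cannot double the variables. The three auxiliary lemmas below take the place of that technique. The first follows the argument of \cite{CK}.

\begin{lemma}\label{extreme}
For $F\in C_b(Q)$ and $G\in C_b(\R^n)$, let $S^+(F,G)(z)$ and $S^-(F,G)(z)$ be the maximum and the minimum of $\E^P[\int_t^TF(s,X_s)ds+G(X_T)]$ over $P\in\cP(z)$. Then $S^+$ is u.s.c.\ with $-\A S^+\le F$, and $S^-$ is l.s.c.\ with $-\A S^-\ge F$. Both equal $G$ at time $T$.
\end{lemma}

\begin{proof}
Attainment and semicontinuity follow from the compactness in (F1). Let $t<T$, let $\varphi\ge S^+$ on a small ball centred at $z$, with equality at $z$, and let $P$ attain $S^+(z)$. Conditioning at the hitting time $\theta>t$ of the boundary of the ball gives
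\[
\varphi(z)\le\E^P\Big[\int_t^\theta F(s,X_s)\,ds+\varphi(\theta,X_\theta)\Big].
\]
Thus $\E^P\int_t^\theta(\A\varphi+F)(s,X_s)ds\ge0$. Shrinking the ball yields $-\A\varphi(z)\le F(z)$. For $S^-$, change signs.
\end{proof}

Under [W] we write $S=S^+=S^-$. This function is continuous.

Let $\cD$ be the space of functions $\varphi_0(t)+\varphi_1(t,x)$ with $\varphi_0$ smooth and $\varphi_1\in C_c^\infty(Q)$. Call $\varphi\in\cD$ an \emph{upper barrier} for $(F,G)$ if $-\A\varphi\ge F$ on $Q$ and $\varphi(T,\cdot)\ge G$. \emph{Lower barriers} satisfy the reverse inequalities. The next proof uses the duality method of \cite{FV}.

\begin{lemma}\label{barrier}
Assume \textup{[W]}. Then $S=S(F,G)$ is the pointwise infimum of the upper barriers and the pointwise supremum of the lower barriers. Moreover, for every stage,
\begin{equation}\label{dynkin}
S(Z)=\E[I(F)+S(Y)\mid\cF_\rho].
\end{equation}
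\end{lemma}

\begin{proof}
By symmetry it suffices to treat upper barriers. They dominate $S$ by \eqref{ito}. Let $\widehat\R$ be the one-point compactification of $\R^n$, and let $\widehat Q=[0,T]\times\widehat\R$. The pair $(F,G)$ is a bounded decreasing limit of pairs in $C(\widehat Q)\times C(\widehat\R)$, so we may assume that it lies in this space.

Fix $z$, and let $p(F,G)$ be the infimum of $\varphi(z)$ over the upper barriers. The functional $p$ is finite and sublinear on $C(\widehat Q)\times C(\widehat\R)$, and it is nonpositive on nonpositive pairs. The Hahn--Banach theorem gives a linear functional $\ell\le p$ that equals $p$ at the given pair. It is positive, so it is given by finite measures $\mu$ on $\widehat Q$ and $\nu$ on $\widehat\R$. Applying $\ell\le p$ to $\pm(-\A\varphi,\varphi(T,\cdot))$, we obtain
\[
\int\varphi(T,\cdot)\,d\nu-\int\A\varphi\,d\mu=\varphi(z)\qquad(\varphi\in\cD).
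\]

Functions of time alone show that $\nu$ is a probability and that $\mu=\ind_{[t,T]}(s)\,\mu_s(dy)\,ds$ with probabilities $\mu_s$. If $t=T$, then $\mu=0$ and $\nu=\delta_x$, so $p(F,G)=S(z)$. Let $t<T$. Products $\varphi_0(s)\zeta(y)$ show that \eqref{FP} holds for almost every $s$, and that its right side at $s=T$ equals $\int\zeta\,d\nu$. This right side is continuous in $s$, and countably many $\zeta$ together with the constants span a dense subspace of $C(\widehat\R)$. Hence $(\mu_s)$ has a weakly continuous version on $\widehat\R$ that satisfies \eqref{FP} for all $s$ and has $\mu_T=\nu$.

Take $\zeta_j=\zeta(\cdot/j)$, where $\zeta=1$ near the origin. By [H1], the functions $\cL\zeta_j$ are uniformly bounded and tend to zero pointwise. So \eqref{FP} gives $\mu_s(\R^n)=1$ for all $s$. By (F2) and [W], the $\mu_s$ are the marginals of $P_z$. Therefore $p(F,G)=\ell(F,G)=S(z)$.

By Lindel\"of's theorem, $S$ is the infimum of countably many upper barriers. Applying \eqref{ito} to each of them gives ``$\ge$'' in \eqref{dynkin}. The pair $(-F,-G)$ gives the reverse inequality.
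\end{proof}

\begin{lemma}\label{stop}
Assume \textup{[W]} and let $h\in C_b(Q)$. There is $R_h\in C_b(Q)$ with the following properties.
\begin{itemize}
\item[(i)] $R_h$ is the smallest bounded l.s.c.\ function $v$ with $v\ge h$ and $-\A v\ge f$.
\item[(ii)] $R_h$ is the largest $h$-subsolution.
\item[(iii)] For every stage, $R_h(Z)\ge\E[I(f)+h(Y)\mid\cF_\rho]$. Moreover,
\[
R_h(z)=\sup_\theta\E_z\Big[\int_t^\theta f(s,X_s)\,ds+h(\theta,X_\theta)\Big],
\]
where $\theta$ ranges over the $[t,T]$-valued stopping times of the natural filtration of $X$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\ge1$, let $S_k\in C_b(Q)$ solve
\[
S_k=S(F_k,h(T,\cdot)),\qquad F_k=f+k(h-S_k)^+.
\]
It exists by contraction in the norm $\sup_Qe^{-2k(T-t)}|\cdot|$. By Lemma \ref{extreme}, $S_k$ is an $h$-subsolution and $-\A S_k\ge f$. Barriers below refer to the pair $(F_k,h(T,\cdot))$.

\emph{Step 1.} Let $v$ be as in (i), let $\varphi\le S_k$ be a lower barrier, and let $\eta>0$. Suppose that $v-\varphi+\eta\Lambda$ takes a negative value. It then attains a negative minimum, at a point where $h\le v<\varphi\le S_k$. At this point $t<T$ and $F_k=f$, so $-\A(\varphi-\eta\Lambda)<f$. This contradicts $-\A v\ge f$. Hence $\varphi\le v$, and Lemma \ref{barrier} gives $S_k\le v$. The choice $v=\|h\|+(T-t)\|f\|$, together with $F_k\ge f$, shows that $\|S_k\|\le\|h\|+T\|f\|$.

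\emph{Step 2.} By \eqref{dynkin}, the function $y(s)=\E_zS_k(s,X_s)$ satisfies $-y'+ky\ge\E_z[(f+kh)(s,X_s)]$. Integration gives
\[
S_k(z)\ge\E_z\Big[\int_t^Te^{-k(s-t)}(f+kh)(s,X_s)\,ds+e^{-k(T-t)}h(T,X_T)\Big].
\]
By the moment bound in (F1), the right side tends to $h$ locally uniformly. The $S_k$ are uniformly bounded and $\Lambda$ tends to infinity. So for each $\eta>0$ there is $k(\eta)$ such that $S_k+\eta\Lambda>h$ on $Q$ for $k\ge k(\eta)$.

\emph{Step 3.} Let $u$ be an $h$-subsolution, let $k\ge k(\eta)$, and let $\varphi\ge S_k$ be an upper barrier. At a positive maximum of $u-\varphi-\eta\Lambda$ we would have $u>h$. This would force $-\A(\varphi+\eta\Lambda)\le f$ there, which is false. Lemma \ref{barrier} therefore gives $u\le S_k+\eta\Lambda$.

Taking $u=S_l$, we get $|S_k-S_l|\le\eta\Lambda$ for $k,l\ge k(\eta)$. So $S_k$ converges locally uniformly to some $R_h\ge h$. Assertions (i) and (ii) follow from stability and Steps 1 and 3.

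Passing to the limit in \eqref{dynkin} gives the inequality in (iii). Finally, let $\theta_k\le T$ be the first time $s\ge t$ at which $S_k(s,X_s)\le h(s,X_s)$. Before $\theta_k$ we have $F_k=f$. So \eqref{dynkin} gives $S_k(z)\le\E_z[\int_t^{\theta_k}f\,ds+h(\theta_k,X_{\theta_k})]$, and the formula in (iii) follows.
\end{proof}

\subsection{Dynamic programming inequalities}

\begin{proposition}\label{DP}
Assume \textup{[W]} and let $z\in Q$.
\begin{itemize}
\item[(i)] Let $v_0,\dots,v_N$ be bounded and l.s.c., with $-\A v_m\ge f$ and $v_m\ge\cH v_{m+1}$ for $m<N$. Then $v_0(z)\ge J_N(\alpha;v_N)$ for every control $\alpha$ from $z$.
\item[(ii)] Let $u_m$ be an $\cH u_{m+1}$-subsolution for every $m\ge0$. Then there is a control $\alpha$ from $z$ such that $u_0(z)\le J_N(\alpha;u_N)$ for all $N$. If the inequality is required for a single $N$ only, one can take $\tau_{N+1}=\infty$.
\end{itemize}
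\end{proposition}

\begin{proof}
(i) Let $v$ be bounded and l.s.c.\ with $-\A v\ge f$. Choose $h_j\in C_b(Q)$ increasing to $v$. By Lemma \ref{stop}(i), $v\ge R_{h_j}$. Lemma \ref{stop}(iii) and monotone convergence then give, for every stage,
\begin{equation}\label{super}
v(Z)\ge\E[I(f)+v(Y)\mid\cF_\rho].
\end{equation}
Apply this to $v_m$ on stage $m$. On $\{\tau_m\le T\}$, the inequality $v_m\ge\cH v_{m+1}$ gives
\begin{equation}\label{link}
v_m(Y_m)\ge\big(v_{m+1}(Z_{m+1})-c(Y_m,\xi_{m+1})\big)\ind_{\{\tau_{m+1}\le T\}}+g(X_T)\ind_{\{\tau_{m+1}=\infty\}}.
\end{equation}
Thus $J_m(\alpha;v_m)\ge J_{m+1}(\alpha;v_{m+1})$, and (i) follows.

(ii) \emph{Step 1: one stage.} Let $\Pi(z)$ be the set of laws of $(X,\theta)$ on $\Omega_0\times[0,T]$ with the following properties. We have $\theta\ge t$ and $X_s=x$ for $s\le t$. For $\varphi\in C_c^\infty(Q)$, the process $\varphi(s,X_s)-\int_t^s\A\varphi(r,X_r)dr$, $s\ge t$, is a martingale for the filtration generated by $(X_{\cdot\wedge s},\theta\wedge s)$. This property can be tested against bounded continuous functions of $(X_{\cdot\wedge s},\theta\wedge s)$. Hence $\Pi$ has a closed graph, and each $\Pi(z)$ is compact by (F1).

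The function $h=\cH u_{m+1}$ is u.s.c.\ and bounded above. Choose $h_j\in C_b(Q)$ decreasing to $h$. Since $u_m$ is an $h_j$-subsolution, Lemma \ref{stop} gives $\pi_j\in\Pi(z)$ such that
\[
u_m(z)-\frac1j\le\E^{\pi_j}\Big[\int_t^\theta f(s,X_s)\,ds+h_i(\theta,X_\theta)\Big]\qquad(i\le j).
\]
Let $j\to\infty$ along a convergent subsequence, and then let $i\to\infty$. We obtain $\pi\in\Pi(z)$ with
\begin{equation}\label{onestep}
u_m(z)\le\E^\pi\Big[\int_t^\theta f(s,X_s)\,ds+\cH u_{m+1}(\theta,X_\theta)\Big].
\end{equation}
This holds for every $z$, and the right side is u.s.c.\ in $(z,\pi)$. By (F3) there is a Borel choice $\pi=\pi^m_z$. Also by (F3), there is a Borel map $\hat\xi_{m+1}:Q\to U$ that attains the supremum in $\M u_{m+1}$.

\emph{Step 2: concatenation.} We use the Ionescu-Tulcea theorem, starting from $Z_0=z$. Given the earlier stages, and if $\tau_m\le T$, draw $(X^m,\theta_m)$ with law $\pi^m_{Z_m}$ and put $Y_m=(\theta_m,X^m_{\theta_m})$. If $\theta_m=T$ and $g(X^m_T)\ge\M u_{m+1}(Y_m)$, put $\tau_i=\infty$ for all $i>m$. Otherwise put
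\[
\tau_{m+1}=\theta_m,\qquad\xi_{m+1}=\hat\xi_{m+1}(Y_m),\qquad Z_{m+1}=\Gamma(Y_m,\xi_{m+1}).
\]
Let $\Delta^m_s=X^m_{s\wedge\theta_m}-X^m_{\tau_m}$, which vanishes for $s\le\tau_m$. On $\{\tau_m=\infty\}$, put $\Delta^m=0$ and $\theta_m=T$, and give $\xi_m$ a fixed value. Let $\cF^0_s$ be generated by all the pairs $(\Delta^m_{\cdot\wedge s},\theta_m\wedge s)$, and let $(\cF_s)$ be the right-continuous version of this filtration. By induction, the $\tau_m$ are stopping times, $\xi_m$ and $Z_m$ are $\cF_{\tau_m}$-measurable, and $X^m$ is adapted on $[\tau_m,\theta_m]$.

We check \eqref{mart} for stage $m$. Its increment between times $r<s$ vanishes off the event $\{\theta_m\wedge r=r\}$. On this event, the generators of $\cF_r^0$ that come from later stages are constant. So there every bounded $\cF^0_r$-measurable variable agrees with a function of the earlier stages and of $(X^m_{\cdot\wedge r},\theta_m\wedge r)$. Condition on the earlier stages. By the definition of $\Pi$ and optional stopping, the increment is orthogonal to that variable. The process \eqref{mart} is bounded and continuous, so it is a martingale for $(\cF_s)$. We have thus constructed a control $\alpha$.

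By construction, $\cH u_{m+1}(Y_m)$ equals the right side of \eqref{link} with $u_{m+1}$ in place of $v_{m+1}$. So \eqref{onestep} gives $J_m(\alpha;u_m)\le J_{m+1}(\alpha;u_{m+1})$ for all $m$. For the last assertion, draw stage $N$ from $P_{Z_N}$ and put $\theta_N=T$, $\tau_{N+1}=\infty$.
\end{proof}

\subsection{When the number of interventions is bounded}

Assume [W]. Put $V^0=S(f,g)$, and for $w\in C_b(Q)$ define
\[
\cT w=R_h,\qquad\text{where }h=\max\{V^0,\M w\}\in C_b(Q).
\]

\begin{lemma}\label{T}
Assume \textup{[W]}. The function $\cT w$ is an $\cH w$-subsolution, and it is the smallest bounded l.s.c.\ $v$ with $v\ge\cH w$ and $-\A v\ge f$. The function $V^N=\cT^NV^0$ is the maximal gain over the controls with $\tau_{N+1}=\infty$.
\end{lemma}

\begin{proof}
At time $T$ we have $\cT w=h=\cH w$. Suppose that $t<T$ and $\cT w(z)>\M w(z)$. If $\cT w(z)>h(z)$, Lemma \ref{stop}(ii) applies. Otherwise $\cT w(z)=V^0(z)$, and every test function touching $\cT w$ from above at $z$ also touches $V^0$. In both cases $-\A\cT w\le f$ at $z$.

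If $v\ge\cH w$ and $-\A v\ge f$, then $v\ge V^0$ by \eqref{super}. So $v\ge\cT w$ by Lemma \ref{stop}(i).

When $\tau_{N+1}=\infty$, formula \eqref{dynkin} gives $J(\alpha)=J_N(\alpha;V^0)$. The last assertion now follows from Proposition \ref{DP} with $u_m=v_m=V^{(N-m)^+}$.
\end{proof}

\begin{remark}\label{strong}
For Lipschitz $b,\sigma$, the value $V^N$ is also attained in the filtration of a given Brownian motion, which is the formulation of \cite{EM}. To see this, take $u_m=V^{N-m}$ with $m<N$. Since $u_m\ge\cH u_{m+1}$, inequalities \eqref{super} and \eqref{onestep} force $(\theta,X_\theta)$ to lie in the closed set $\{u_m=\cH u_{m+1}\}$ almost surely. The hitting time of this set is therefore at most $\theta$. By \eqref{super} between these two times, \eqref{onestep} remains true with the hitting time in place of $\theta$. The resulting feedback control can be constructed by solving the stochastic differential equation strongly on each stage.
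\end{remark}

\section{Hamilton--Jacobi--Bellman equation}

The first two lemmas adapt Perron's method \cite{IH,IK} to \eqref{HJB}. They do not use [W].

\begin{lemma}\label{bump}
Let $u$ be bounded and u.s.c., and suppose that it is not a subsolution. Then there are a ball $B$ with centre $z_0$ and a function $\varphi$, of class $C^{1,2}$ near $B$, such that
\[
\varphi(z_0)<u(z_0),\qquad\varphi>u\text{ on }\partial B,\qquad\varphi>\cH u\ \text{ and }-\A\varphi>f\text{ on }B.
\]
Moreover, if $u'$ is an $h$-subsolution with $h<\varphi$ on $B$ and $u'<\varphi$ on $\partial B$, then $u'<\varphi$ on $B$.
\end{lemma}

\begin{proof}
The definition fails at some $z_0$ with $u(z_0)>\cH u(z_0)$. Recall that $\cH u$ is u.s.c.

If $t_0<T$, some $\varphi_0$ touches $u$ from above at $z_0$ and has $-\A\varphi_0(z_0)>f(z_0)$. Take $\varphi=\varphi_0+|z-z_0|^4-\delta$, choosing first $B$ and then $\delta>0$ small.

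If $t_0=T$, choose $a<u(z_0)$ and $B$ such that $\cH u<a$ on $B$. Take $\varphi=a+K|z-z_0|^2+K'(T-t)$, choosing first $K$ and then $K'$ large.

A nonnegative maximum of $u'-\varphi$ over $B$ would be attained off $\partial B$, at a point where $u'>h$. This would give $-\A\varphi\le f$ at that point, which is false.
\end{proof}

\begin{lemma}\label{perron}
If a subsolution $u$ and a supersolution $v$ satisfy $u\le v$, there is a solution $w$ with $u\le w\le v$.
\end{lemma}

\begin{proof}
Let $w$ be the infimum of all functions $w'$ such that $u\le w'\le v$ and $w'_*$ is a supersolution. By stability, $-\A w_*\ge f$. Each $w'$ dominates the l.s.c.\ function $\M w_*$, so $w_*\ge\M w_*$.

Let $\zeta\le g$ be the sum of a constant and a function in $C_c^\infty(\R^n)$. For large $K$, the function $\varphi=\zeta-K(T-t)$ has $-\A\varphi\le f$. Then $w'_*-\varphi+\eta\Lambda$ has no negative minimum for any $\eta>0$, so $w\ge\varphi$. Taking the supremum over $\zeta$ gives $w_*(T,\cdot)\ge g$. Thus $w_*$ is a supersolution.

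Suppose that $w^*$ is not a subsolution, and take $B,\varphi$ from Lemma \ref{bump}. Since $u\le w^*$, the last part of that lemma gives $u<\varphi$ on $B$. Replace $w$ by $\min\{w,\varphi\}$ on $B$; this changes nothing near $\partial B$. The new function lies between $u$ and $v$. Its l.s.c.\ envelope is a supersolution, because $\varphi>\cH w_*$ and $-\A\varphi>f$ on $B$. It is smaller than $w$ somewhere, because $\varphi(z_0)<w^*(z_0)$. This contradicts the definition of $w$.
\end{proof}

\begin{lemma}\label{limit}
Assume \textup{[W]}. Let $w_0\in C_b(Q)$ and $w_{N+1}=\cT w_N$, and suppose that $\sup_N\|w_N\|<\infty$. Then $\bar w(z)=\limsup_{N\to\infty,\,z'\to z}w_N(z')$ is a subsolution.
\end{lemma}

\begin{proof}
If not, take $B,\varphi$ from Lemma \ref{bump} for $\bar w$. The sets $\partial B$ and $B\times U$ are compact. So for large $N$ we have $w_N<\varphi$ on $\partial B$ and $\cH w_{N-1}<\varphi$ on $B$. Lemmas \ref{T} and \ref{bump} give $w_N<\varphi$ on $B$. Hence $\bar w(z_0)\le\varphi(z_0)$, a contradiction.
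\end{proof}

\begin{theorem}\label{exist}
Assume \textup{[H1]--[H3]} and \textup{[W]}. Equation \eqref{HJB} has a bounded solution if and only if \textup{[B]} holds. In that case $V^N\nearrow V$, the function $V$ is an l.s.c.\ solution, and it lies below every supersolution and every solution.
\end{theorem}

\begin{proof}
Let $v$ be a supersolution. Proposition \ref{DP}(i) gives $v(z)\ge J_N(\alpha;v)$ for every control from $z$. Hence
\[
\E[C_N]\ge-2\|v\|-\|g\|-T\|f\|,
\]
which is [B]. By \eqref{gain} we also have $v\ge V$. Both conclusions apply to $v=w_*$ when $w$ is a solution.

Conversely, assume [B]. By Lemma \ref{T}, the continuous functions $V^N$ increase and are uniformly bounded. Their limit $V^\infty\le V$ is l.s.c.\ and equals their lower relaxed limit, so $-\A V^\infty\ge f$. From $V^{N+1}\ge\cH V^N$ we get $V^\infty\ge\cH V^\infty$. Thus $V^\infty$ is a supersolution, and the first paragraph shows that $V^\infty=V$. The upper relaxed limit of $(V^N)$ is $V^*$, which is a subsolution by Lemma \ref{limit}.
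\end{proof}

\section{Uniqueness of the solution of the Hamilton--Jacobi--Bellman equation}

\subsection{The set where uniqueness fails}

\begin{theorem}\label{point}
Assume \textup{[H1]--[H3]}, \textup{[W]} and \textup{[B]}, and let $z\in Q$.
\begin{itemize}
\item[(i)] If $z\notin\cZ$, then $u(z)\le V(z)\le v(z)$ for every subsolution $u$ and every supersolution $v$. In particular, every bounded solution is continuous at $z$ and equals $V(z)$ there.
\item[(ii)] If $z\in\cZ$, then $\sup\{w(z):w\text{ is a bounded solution of \eqref{HJB}}\}=+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Proposition \ref{DP}(ii), with $u_m=u$ for all $m$, gives a control $\alpha$ such that $u(z)\le J_N(\alpha;u)$ for all $N$. It follows that
\[
\sup_N\E[C_N]\le2\|u\|+\|g\|+T\|f\|.
\]
Since $z\notin\cZ$, this control is finite. As $V$ is a supersolution, Proposition \ref{DP}(i) gives $V(z)\ge J_N(\alpha;V)$. The costs are integrable and cancel on subtraction:
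\[
u(z)-V(z)\le\E\big[(u-V)(Z_N)\ind_{\{\tau_N\le T\}}\big]\le\|u-V\|\,\PP(\tau_N\le T)\longrightarrow0.
\]
The inequality $V\le v$ is part of Theorem \ref{exist}. For a solution $w$ we obtain $w^*(z)\le V(z)\le w_*(z)$.

(ii) Choose a control $\alpha$ from $z$ with
\[
K_0=\sup_N\E[C_N]<\infty,\qquad p=\PP(\tau_m\le T\text{ for all }m)>0.
\]
For a constant $K>0$, put $w_0=K$ and $w_{N+1}=\cT w_N$. The function $V+K+\|V\|$ is a supersolution above $w_0$. By Lemma \ref{T} and induction, it dominates every $w_N$. Also $w_N\ge V^0$ for $N\ge1$. So the upper relaxed limit $\bar w$ is a subsolution, by Lemma \ref{limit}. Proposition \ref{DP}(i) with $v_m=w_{N-m}$ gives
\[
w_N(z)\ge J_N(\alpha;K)\ge Kp-K_0-\|g\|-T\|f\|.
\]
Apply Lemma \ref{perron} to $\bar w$ and to $V$ plus a large constant. We get a solution $w\ge\bar w$, so $w(z)$ satisfies the same lower bound. Since $K$ is arbitrary, (ii) follows.
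\end{proof}

\subsection{Lyapunov functions}

We next show that the probabilistic conditions are equivalent to an analytic one.

\medskip
\noindent\textbf{[L]} There are $\psi,\Psi\in C^{1,2}(Q)$ such that $\psi$ is bounded, $\min_t\Psi(t,x)\to\infty$ as $|x|\to\infty$, and both functions satisfy
\[
\sup_Q\A\varphi<\infty\qquad\text{and}\qquad\varphi>\M\varphi\ \text{ on }Q.
\]
By adding $K(1+T-t)$, we can always arrange that both are nonnegative and satisfy $\A\varphi\le0$.

\begin{lemma}\label{LtoZ}
Condition \textup{[L]} implies \textup{[B]} and $\cZ=\emptyset$.
\end{lemma}

\begin{proof}
Let $\varphi$ be either function, normalized as above. The function
\[
q(z,\xi)=c(z,\xi)+\varphi(z)-\varphi(\Gamma(z,\xi))
\]
is continuous and positive. Consider a control from $z$ with $\E[C_N]<\infty$, and put $e_m=\E[\varphi(Y_m)\ind_{\{\tau_m\le T\}}]$. By \eqref{ito} and $\varphi\ge0$, we have $e_0\le\varphi(z)$ and
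\[
e_m+\E[q(Y_{m-1},\xi_m)\ind_{\{\tau_m\le T\}}]\le e_{m-1}+\E[c(Y_{m-1},\xi_m)\ind_{\{\tau_m\le T\}}].
\]
Summation gives
\[
e_N+\E\sum_{m=1}^Nq(Y_{m-1},\xi_m)\ind_{\{\tau_m\le T\}}\le\varphi(z)+\E[C_N].
\]
With $\varphi=\psi$, this proves [B].

Now take $\varphi=\Psi$ and suppose that $\sup_N\E[C_N]<\infty$. Almost surely on the event that all $\tau_m\le T$, the series $\sum_mq(Y_{m-1},\xi_m)$ converges and, by Fatou's lemma, $\liminf_N\Psi(Y_N)<\infty$. The second property means that $Y_N$ visits some $Q_j$ infinitely often. This is incompatible with the first, since $q$ has a positive minimum on $Q_j\times U$. So the event is null and the control is finite.
\end{proof}

The converse does not use [W]. We stack local potentials, in the spirit of \cite{MV,MP}, and then smooth the result as in \cite{Ri}. Both operations must preserve the nonlocal inequality.

\begin{proposition}\label{converse}
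Suppose that \eqref{HJB} has exactly one solution $w$ for a given pair $(f,g)$. Then $w$ is continuous, $u\le w\le v$ for every subsolution $u$ and every supersolution $v$, and \textup{[L]} holds.
\end{proposition}

\begin{proof}
For large $K$, apply Lemma \ref{perron} to the pairs $(u,w_*+K)$ and $(w^*-K,v)$. Uniqueness gives $u\le w\le v$. In particular $w^*\le w\le w_*$, so $w$ is continuous.

Call a continuous function $v$ \emph{strict at $z$} if $v(z)>\M v(z)$ and there is a $C^{1,2}$ function $\varphi$ with $\varphi\ge v$ near $z$, $\varphi(z)=v(z)$ and $-\A\varphi(z)>f(z)$. If $v$ is strict at $z$, then so is every continuous $v'\le v$ with $v'(z)=v(z)$.

\emph{Step 1: local potentials.} Let $\cS$ be the class of continuous $v$ such that $w\le v\le w+1$, the open set $O_v=\{v<w+1\}$ is bounded, and $v$ is strict at every point of $O_v$. This class contains $w+1$ and is closed under finite minima. We claim that the u.s.c.\ function $u=\inf_{v\in\cS}v$ is a subsolution.

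Otherwise, take $B,\varphi$ from Lemma \ref{bump}. Since $w\le u$ is a subsolution, we have $w<\varphi$ on $B$. By compactness of $\partial B$ and $B\times U$, some $v\in\cS$ satisfies $v<\varphi$ on $\partial B$ and $\M v<\varphi$ on $B$. Let $v'$ equal $\min\{v,\varphi\}$ on $B$ and $v$ elsewhere. Then $v'$ is continuous. At a point of $O_{v'}$ where $v'=v$, it inherits strictness from $v$. At a point where $v'<v$, it equals $\varphi$ locally, and $\varphi>\M v\ge\M v'$. So $v'\in\cS$, although $v'(z_0)<u(z_0)$. This contradiction proves the claim.

Consequently $u=w$. By compactness, for every compact $D\subset Q$ and every $\eta>0$ there is $v\in\cS$ with $v<w+\eta$ on $D$.

\emph{Step 2: stacking.} Fix $0=k_1<k_2<\cdots$ with $k_{j+1}-k_j\le1/3$, and put $O_0=\emptyset$. Choose $v_j\in\cS$ inductively, writing $O_j=O_{v_j}$, such that
\begin{equation}\label{stack}
v_j+k_j<w+k_{j+1}\quad\text{on }D_j=Q_j\cup\overline{O_{j-1}}\cup\Gamma(\overline{O_{j-1}}\times U).
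\end{equation}
Then $D_j\subset O_j$. Define
\[
\Phi(z)=\inf\{v_j(z)+k_j:\ z\in O_j\}.
\]
By \eqref{stack}, indices $i>j$ do not affect this infimum on $Q_j$. On $D_{j+1}\setminus O_j$ we have
\begin{equation}\label{handover}
\Phi\le v_{j+1}+k_{j+1}<w+k_{j+2}<w+1+k_j=v_j+k_j.
\end{equation}
In particular, the index $j$ does not affect the infimum near $\partial O_j$. So near any $z_0$, the function $\Phi$ is the minimum of finitely many $v_j+k_j$ with $z_0\in O_j$. Hence $\Phi$ is continuous.

Suppose that $\Phi(z)=v_j(z)+k_j$ with $z\in O_j$. By \eqref{handover}, the inequality $\Phi\le v_j+k_j$ holds on all of $D_{j+1}$. This set contains a neighbourhood of $z$ and all the points $\Gamma(z,\xi)$. Therefore $\Phi$ is strict at $z$.

Finally, $w\le\Phi\le w+\sup_jk_j$ on $Q$, and $\Phi\ge w+k_{j+1}$ outside $O_j$. A bounded sequence $(k_j)$ thus gives a bounded $\Phi$, and an unbounded one gives a $\Phi$ that tends to infinity.

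\emph{Step 3: smoothing.} Given $z_0$, let $\varphi_0$ be the function in the definition of strictness of $\Phi$ at $z_0$, and put $\varphi=\varphi_0+|z-z_0|^4-\delta$. Choose a small ball $B$ centred at $z_0$, of radius at most one, and then a small $\delta>0$. We obtain $\varphi(z_0)<\Phi(z_0)$ and
\[
\varphi-\delta>\Phi\text{ on }\partial B,\qquad\varphi-\delta>\max\{\M\Phi,\Phi-1\}\ \text{ and }-\A\varphi>f\text{ on }B.
\]
Select countably many such triples $(B_i,\varphi_i,\delta_i)$, with $(B_i)$ locally finite, so that the open sets $\{z\in B_i:\varphi_i(z)<\Phi(z)\}$ cover $Q$. Let $\vartheta_i$ be independent random variables with a smooth density supported in $[0,1]$, and put
\[
\widetilde\Phi(z)=\E\min_{i:\,z\in B_i}\big(\varphi_i(z)-\delta_i\vartheta_i\big).
\]
Then $\max\{\M\Phi,\Phi-1\}<\widetilde\Phi<\Phi$. In particular $\widetilde\Phi>\M\widetilde\Phi$.

An index $i$ never attains the minimum near $\partial B_i$. So near a given point, $\widetilde\Phi=\Theta((\varphi_i)_{i\in I})$, where $I$ is the finite set of indices for which the point lies in $B_i\setminus\partial B_i$, and $\Theta(y)=\E\min_{i\in I}(y_i-\delta_i\vartheta_i)$. The function $\Theta$ is smooth and concave. Its partial derivatives are nonnegative and sum to one. Thus $\widetilde\Phi\in C^{1,2}(Q)$ and
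\[
\A\widetilde\Phi=\sum_i\partial_i\Theta\,\A\varphi_i+\frac12\sum_{i,l}\partial^2_{il}\Theta\,\langle\sigma^*\nabla_x\varphi_i,\sigma^*\nabla_x\varphi_l\rangle<-f\le\|f\|.
\]
The two choices of $(k_j)$ give $\psi$ and $\Psi$.
\end{proof}

\begin{theorem}\label{main}
Assume \textup{[H1]}, \textup{[H3]} and \textup{[W]}. The following are equivalent.
\begin{itemize}
\item[(a)] For some bounded continuous $f,g$, equation \eqref{HJB} has exactly one bounded solution.
\item[(b)] For all bounded continuous $f,g$, equation \eqref{HJB} has exactly one bounded solution.
\item[(c)] Condition \textup{[B]} holds and $\cZ=\emptyset$.
\item[(d)] Condition \textup{[L]} holds.
\end{itemize}
When they hold, the solution is the value function, it is continuous, and every subsolution lies below every supersolution. Moreover, under \textup{[H1]} and \textup{[H3]} alone, \textup{(b)} implies \textup{[W]}.
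\end{theorem}

\begin{proof}
Proposition \ref{converse} gives (a)$\Rightarrow$(d), and Lemma \ref{LtoZ} gives (d)$\Rightarrow$(c). Theorems \ref{exist} and \ref{point} give (c)$\Rightarrow$(b) and the properties of the solution. The implication (b)$\Rightarrow$(a) is trivial.

Suppose now that (b) holds and [W] fails. By (F1), two solutions from some $z_0$ have different marginals at some time. Since paths are continuous, there are a continuous $F:Q\to[0,1]$ and $P\in\cP(z_0)$ such that
\[
\E^P\int_{t_0}^TF(s,X_s)\,ds>S^-(F,0)(z_0)+\eta\Lambda(z_0)
\]
for some $\eta>0$. Put $v_0=\min\{S^-(F,0)+\eta\Lambda,\,T-t\}$. This function is l.s.c.\ and nonnegative, satisfies $-\A v_0\ge F$, and equals $T-t$ outside some $Q_j$.

Proposition \ref{converse} provides a bounded $\psi\in C^{1,2}(Q)$ with $\A\psi\le0$ and $\psi>\M\psi$. Choose $\varepsilon>0$ with $\varepsilon T\le\min_{Q_j}(\psi-\M\psi)$, and set $v=\psi+\varepsilon v_0$. Both inside and outside $Q_j$,
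\[
\M v\le\M\psi+\varepsilon(T-t)\le v.
\]
So for every $l\ge1$, the function $v$ is a supersolution for the data
\[
f_l=\min\{-\A\psi,l\}+\varepsilon F,\qquad g=\psi(T,\cdot).
\]
By Lemma \ref{extreme}, $S^+(f_l,g)$ is a subsolution for the same data. Hence $S^+(f_l,g)\le v$, by (b) and Proposition \ref{converse}. On the other hand, localization and monotone convergence give $\psi(z_0)=\E^P[\int_{t_0}^T(-\A\psi)(s,X_s)ds+g(X_T)]$. Therefore
\[
\lim_{l\to\infty}S^+(f_l,g)(z_0)\ge\psi(z_0)+\varepsilon\,\E^P\int_{t_0}^TF(s,X_s)\,ds>v(z_0),
\]
a contradiction.
\end{proof}

\subsection{Explicit conditions on the cost}

\begin{corollary}\label{fixed}
Assume \textup{[H1]--[H3]}, \textup{[W]} and $c\ge0$. Then $V$ is a bounded solution of \eqref{HJB}. It is the only one if and only if every control with $\E[C_\infty]<\infty$ is finite, and it is then continuous. This is the case if $c\ge k>0$.
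\end{corollary}

\begin{proof}
Condition [B] holds with $K=0$. Apply Theorems \ref{exist} and \ref{main}.
\end{proof}

If $g(\gamma(T,x,\xi))-c(T,x,\xi)\le g(x)$ for all $x,\xi$, then $V^N(T,\cdot)=g$ by induction, so $V(T,\cdot)=g$. In that case a solution in the sense of \cite{EM}, extended by $g$ at time $T$, is a solution in the sense of Definition \ref{def}. Together with Remark \ref{strong}, the corollary thus recovers the main theorem of \cite{EM}.

From now on $U\subset\R^n$ and $\gamma(t,x,\xi)=x+\xi$. Let $c_N(z)$ be the least total cost of $N$ simultaneous impulses from $z$, with $c_0=0$. For bounded $c$, the sequence $\inf_Qc_N$ is superadditive. So the least mean cost
\[
\bar c=\lim_{N\to\infty}\frac1N\inf_Qc_N
\]
exists and is finite.

\begin{corollary}\label{mean}
Assume \textup{[H1]--[H3]} and \textup{[W]}, with $\gamma=x+\xi$. Let $b,\sigma$ be bounded, and let $c$ be bounded and uniformly continuous, of arbitrary sign. If $\bar c>0$, then $V$ is continuous and is the only bounded solution of \eqref{HJB}. If $\bar c<0$, there is no bounded solution.
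\end{corollary}

\begin{proof}
If $\bar c<0$, then $\inf_Qc_N\to-\infty$ and [B] fails.

Let $\bar c>0$, and choose $N$ with $\delta=N^{-1}\inf_Qc_N>0$. We use an averaging device familiar from ergodic optimization. Put $\psi_0=-N^{-1}\sum_{j<N}c_j$. Summing the inequalities $c_{j+1}(z)\le c(z,\xi)+c_j(\Gamma(z,\xi))$ over $0\le j<N$ gives $\psi_0-\M\psi_0\ge\delta$. The function $\psi_0$ is bounded and uniformly continuous. Mollification yields a bounded smooth $\psi$ with bounded derivatives and $\psi-\M\psi\ge\delta/2$. For small $\varepsilon>0$, condition [L] holds with $\psi$ and $\Psi=\psi+\varepsilon\log(1+|x|^2)$.
\end{proof}

\begin{corollary}\label{integral}
Assume \textup{[H1]--[H3]} and \textup{[W]}, with $\gamma=x+\xi$ and $U\ne\{0\}$. Suppose that
\[
\kappa(|x|)\le c(t,x,\xi)\le C\kappa(|x|)
\]
for a nonincreasing $\kappa:[0,\infty)\to(0,\infty)$. Then $V$ is the only bounded solution of \eqref{HJB} if and only if $\int_0^\infty\kappa(r)\,dr=\infty$. If the integral converges, then $\cZ=Q$.
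\end{corollary}

\begin{proof}
Suppose that the integral converges. From any point, apply a fixed $\xi\ne0$ infinitely often at the initial time. The cost is at most $C\sum_m\kappa(|x+m\xi|)<\infty$, so $\cZ=Q$.

Suppose that it diverges. By Cauchy's condensation test, the numbers $a_j=\min\{1,2^j\kappa(2^{j+2})\}$ have an infinite sum. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Choose $j_0\ge0$ with $2^{j_0}\ge\max_U|\xi|$, and put
\[
\Psi(x)=\varepsilon\sum_{j\ge j_0}a_j\chi(2^{-j}|x|).
\]
This function tends to infinity. On the annulus $2^j\le|y|\le2^{j+1}$, $j\ge j_0$, we have $|\nabla\Psi|\le C'\varepsilon a_j2^{-j}$ and $|\nabla^2\Psi|\le C'\varepsilon a_j4^{-j}$. So $\A\Psi$ is bounded, by [H1]. If a point $y$ of the segment $[x,x+\xi]$ lies in this annulus, then $|x|\le2^{j+2}$, and hence $|\nabla\Psi(y)|\le C'\varepsilon\kappa(|x|)$. For small $\varepsilon$ it follows that $\Psi(x+\xi)-\Psi(x)\le\kappa(|x|)/2$. Thus [L] holds with this $\Psi$ and $\psi=0$.
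\end{proof}

All three outcomes occur in the case $\bar c=0$, which Corollary \ref{mean} does not cover. Take $n=1$ and $U=\{1\}$. There is one bounded solution for $c=(1+|x|)^{-1}$, there are infinitely many for $c=(1+|x|)^{-2}$, and there is none for $c=-(1+|x|)^{-1}$. The outcome can also depend on the dynamics.

\begin{example}\label{ex}
Let $n=T=1$, $\sigma=0$ and $U=\{1\}$. Put $x_m=m-1/m$ for $m\ge2$, and consider the bounded, positive, Lipschitz cost
\[
c(x)=\frac1{1+x^2}+\min\Big\{1,\ \inf_{m\ge2}|x-x_m|\Big\}.
\]
We have $\sum_{j\ge0}c(x+j)=\infty$ for every $x$. Indeed, $c(m)\ge1/m$ for integers $m\ge2$, while for $x\notin\mathbb Z$ the terms tend to $\operatorname{dist}(x,\mathbb Z)>0$. So if $b=0$, then $\cZ=\emptyset$ and the bounded solution is unique.

If $b=1$, start from $(0,x_2)$ and intervene at each $x_m$. After the impulse at $x_m$, the drift reaches $x_{m+1}$ in time $1/m-1/(m+1)$. All interventions therefore occur before time $1/2$, and their total cost is $\sum_m(1+x_m^2)^{-1}<\infty$. Hence $(0,x_2)\in\cZ$. With the same cost, equation \eqref{HJB} now has infinitely many bounded solutions for every pair $f,g$ satisfying [H2].
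\end{example}

\end{document}
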